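\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Lt}{\tilde{L}}
\allowdisplaybreaks[4]

\begin{document}

\title{Capacity of Private Function Retrieval from Databases with Semistable Linear Storage Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private function retrieval (PFR) a user computes a secret linear combination of $M\ge2$ messages held by several databases. For non-colluding databases and an MDS storage code of rate $R_c$, Obead and Kliewer achieved the rate $(1+R_c+\dots+R_c^{M-1})^{-1}$. We determine all linear storage codes that allow this rate, when every message is encoded separately with the same code. Array codes and unequal storage sizes are included. The rate is the capacity if the code is semistable, and the capacity is strictly smaller otherwise. This holds over every finite field, allows nonlinear retrieval schemes, and also covers private information retrieval. In particular, we obtain the capacity for all linear exact-repair minimum bandwidth regenerating codes. For $(N,K)$ Reed--Solomon codes and any $T\le N-K$ colluding databases, we achieve the same expression with $(K+T-1)/N$ in place of $R_c$, with vanishing error probability.
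\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{CGKS} lets a user read one of $M$ messages without telling any database which one. Its capacity is known for replicated storage \cite{SJpir} and for MDS coded storage \cite{BU}. In private function retrieval (PFR), also called private linear computation, the user wants a linear combination of the messages and hides its coefficients \cite{MM,SJpc}. For replicated storage this costs no more than PIR \cite{SJpc}. Obead and Kliewer \cite{OK} proved the same for MDS codes of rate $R_c$ by achieving the rate
\begin{equation}\label{eq:rate}
1/\Phi_M(R_c),\qquad \Phi_M(x)\triangleq 1+x+\dots+x^{M-1}.
\end{equation}

Later work weakened the MDS assumption. Kumar \emph{et al.} \cite{KLRG} achieved \eqref{eq:rate} for PIR from every code that has a collection of information sets covering all databases equally often. Obead \emph{et al.} \cite{OLRK} showed that \eqref{eq:rate} is the PFR capacity of these codes. Both results concern \emph{scalar} codes, which place one symbol of each codeword on each database. Codes designed for efficient repair \cite{Dimakis,RSK} place several symbols on a database, and often no set of databases forms an information set. Splitting a database into scalar ones does not help, because its parts collude. For product-matrix minimum bandwidth regenerating (MBR) codes, Lavauzelle \emph{et al.} \cite{LTFH} gave a PIR scheme whose rate does not depend on $M$. To our knowledge the capacity of these codes was open, even for PIR.

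In this paper we characterize the linear codes, scalar or not, for which \eqref{eq:rate} is achievable from non-colluding databases. They are the \emph{semistable} codes, meaning that no subcode has a smaller storage overhead than the whole code. For these codes \eqref{eq:rate} is the capacity. For all others we give an explicit outer bound below \eqref{eq:rate}. Every linear exact-repair MBR code turns out to be semistable. The scheme also extends to Reed--Solomon (RS) codes with $T$ colluding databases, where for every finite $M$ it exceeds the PFR rate $1-(K+T-1)/N$ of \cite{Karpuk,RK}.

We use several earlier ideas. Our queries are the signed sums of \cite{SJpc,OK}, written as alternating forms. Information sets are replaced by linear combinations of segments, which we obtain from the induction used for Brascamp--Lieb inequalities \cite{BCCT,CDKSY}. The outer bound runs the recursion of \cite{SJpir,BU} along a Harder--Narasimhan filtration of the code; see \cite{Ran} for this notion and for semistability of scalar codes.

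\section{Problem Statement}
We write $[a:b]=\{a,\dots,b\}$ and $Z_{a:b}=(Z_a,\dots,Z_b)$. Entropies are in $q$-ary units.

\subsection{System Model}
The messages $W_1,\dots,W_M\in\F_q^{\Lt\times K}$ are independent and uniform. Each has $L=\Lt K$ symbols, and its rows are called segments. A \emph{linear storage code} is a list of matrices $\G_n\in\F_q^{K\times c_n}$, $n\in[1:N]$, such that $\G_n$ has rank $c_n$ and $[\G_1\ \cdots\ \G_N]$ has rank $K$. Database $n$ stores $W_m\G_n$ for every $m$. Databases with $c_n=0$ are ignored. The code rate is
\begin{equation}
R_c=K/(c_1+\dots+c_N).
\end{equation}
The setting of \cite{OK} is that of an MDS code with all $c_n=1$.

For $v\in\F_q^M$ let $W(v)=\sum_m v_mW_m$. The user wants $W(v)$ for some $v$ in a public set $\mathcal V$ of nonzero vectors that spans $\F_q^M$. The unit vectors give PIR, and the set of all nonzero vectors gives the problem of \cite{OK}.

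The user draws queries $Q=Q_{1:N}$ independently of the messages, with a law that depends on $v$. The answer $A_n$ is a function of $Q_n$ and the content of database $n$, and $A=A_{1:N}$. \emph{Privacy} means that the law of each $Q_n$, and hence of $(Q_n,A_n,W_{1:M})$, does not depend on $v$. Databases do not collude unless we say so; a colluding set must satisfy the same condition for its joint query. \emph{Decodability} means that
\begin{equation}\label{eq:dec}
H(W(v)\mid A,Q)=o(L)\quad\text{for all }v\in\mathcal V .
\end{equation}
The rate of a scheme is $L/\sum_nH(A_n)$. The capacity $C$ is the supremum of the rates achievable as $\Lt\to\infty$ with the code fixed.

\subsection{Semistable Codes}\label{sec:semi}
For a subspace $\X\subseteq\F_q^K$ put $f(\X)=\sum_n\dim(\X\G_n)$. This is the storage needed for a segment known to lie in $\X$. The code is \emph{semistable} if
\begin{equation}\label{eq:semi}
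\dim\X\le R_c\,f(\X)\quad\text{for every subspace }\X\subseteq\F_q^K .
\end{equation}

A \emph{layering} is a chain $0=\X_0\subsetneq\dots\subsetneq\X_p=\F_q^K$ with numbers $R_1\ge\dots\ge R_p>0$ such that
\begin{equation}\label{eq:layer}
\dim\X-\dim\X_{i-1}\le R_i\big(f(\X)-f(\X_{i-1})\big)
\end{equation}
whenever $\X_{i-1}\subseteq\X\subseteq\X_i$, with equality for $\X=\X_i$. We put $K_i=\dim\X_i-\dim\X_{i-1}$.

Every code has a layering. Given $\X_{i-1}$, let $1/R_i$ be the minimum of the slope
\[
\frac{f(\X)-f(\X_{i-1})}{\dim\X-\dim\X_{i-1}}
\]
over $\X\supsetneq\X_{i-1}$, and let $\X_i$ be a minimizer of largest dimension. The first slope is at least $1$, since encoding is injective. The slopes increase strictly, since otherwise $\X_{i+1}$ would have been a larger minimizer at step $i$. This \emph{greedy} layering has $p=1$ exactly when the code is semistable.

\section{Capacity of Linearly Coded PFR}
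\begin{theorem}\label{th:main}
Let $M\ge2$ messages be stored on non-colluding databases with a linear storage code of rate $R_c$ over any finite field $\F_q$. If the code is semistable, then
\begin{equation}\label{eq:cap}
C=\big(1+R_c+\dots+R_c^{M-1}\big)^{-1},
\end{equation}
and a zero-error linear scheme over $\F_q$ attains this rate. If the code is not semistable, then $C$ is strictly smaller than the right side of \eqref{eq:cap}.
\end{theorem}

The converse comes from the following more precise bound.

\begin{theorem}\label{th:outer}
For non-colluding databases, every layering of a linear storage code satisfies
\begin{equation}\label{eq:outer}
\frac1C\ge\sum_{i=1}^p\frac{K_i}{K}\,\Phi_M(R_i).
\end{equation}
Equality holds if the code is a direct sum of semistable codes with dimensions $K_i$ and rates $R_i$.
\end{theorem}

\begin{remark}
Neither statement depends on $\mathcal V$. PIR and PFR therefore have the same capacity for all direct sums of semistable codes. For other codes we do not determine the exact capacity.
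\end{remark}

\begin{remark}
MDS codes and MDS array codes are semistable: average $\dim\X\le\sum_{n\in\mathcal I}\dim(\X\G_n)$ over all minimal sets $\mathcal I$ of databases that determine a segment. Thus Theorem~\ref{th:main} contains the main theorem of \cite{OK}. For MDS codes our scheme works with $L=KN^M$, while \cite{OK} uses $L=KN^{(q^M-1)/(q-1)}$.
\end{remark}

\begin{remark}
For scalar codes, \eqref{eq:semi} says that the $j$-th generalized Hamming weight is at least $jN/K$ for all $j$. This is the necessary condition of \cite{KLRG} for a uniform cover by information sets. It is also sufficient for such a cover, by the description of the matroid base polytope \cite{Edmonds}. For scalar codes, the first part of Theorem~\ref{th:main} thus also follows from \cite{OLRK}. The second part shows that no other scheme can enlarge that class.
\end{remark}

A \emph{linear exact-repair MBR code} \cite{Dimakis,RSK} has parameters $1\le k\le d<N$ and $\mu\ge1$, with $c_n=d\mu$ and $K=\mu k(2d-k+1)/2$. Any $k$ databases determine a segment. The symbols of any database can be rebuilt linearly from any $d$ others, each sending $\mu$ linear combinations of its own symbols.

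\begin{corollary}\label{cor:mbr}
Every linear exact-repair MBR code is semistable. With non-colluding databases, its PIR and PFR capacities equal \eqref{eq:cap} with $R_c=k(2d-k+1)/(2Nd)$.
\end{corollary}

A fixed group of colluding databases acts as one larger database. As a result, the rate of \cite{OK} can survive collusion inside disjoint groups, even when the group size does not divide $K$.

\begin{corollary}\label{cor:groups}
Let $1\le t<K$ and $N=Jt$ with $J\ge K(K-1)$. Let $\gamma\in\F_q^*$ have order at least $N$, and use the $(N,K)$ RS code with evaluation points $1,\gamma,\dots,\gamma^{N-1}$. If the colluding sets are the $J$ disjoint groups of $t$ consecutive databases, then $C=1/\Phi_M(K/N)$.
\end{corollary}

\begin{theorem}\label{th:coll}
Let the storage code be an $(N,K)$ RS code, and let any $T$ databases collude, where $1\le T\le N-K$. Then the PFR rate $1/\Phi_M\big((K+T-1)/N\big)$ is achievable with perfect privacy and vanishing error probability.
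\end{theorem}

\begin{remark}
For PIR, the rate of Theorem~\ref{th:coll} was proposed in \cite{FGHK}, and schemes for it are studied in \cite{DE,HFLH,SZ}. It is not always the PIR capacity \cite{SJconj}, and we claim only achievability.
\end{remark}

\section{Proof of Achievability}\label{sec:ach}

\subsection{A substitute for information sets}
Let $\U$ be a finite-dimensional space over $\F_q$, and let $\pi_1,\dots,\pi_N$ be linear maps defined on $\U$. Call $\lambda\in\mathbb R_{\ge0}^N$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\dim\X\le\sum_n\lambda_n\dim\pi_n(\X)
\end{equation}
for all subspaces $\X\subseteq\U$. We regard $x\in\U^r$ as a column of $r$ vectors. The map $\pi_n$ acts on it entrywise, and a matrix with $r$ columns acts by forming linear combinations of the entries.

\begin{lemma}\label{lem:bl}
Let $\lambda$ be admissible and rational.
\begin{enumerate}
\item[(a)] For every $\ell$, every random variable $Z$ in $\U^\ell$ satisfies $H(Z)\le\sum_n\lambda_nH(\pi_nZ)$.
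\item[(b)] There are $r\ge1$ with all $\lambda_nr$ integral, and matrices $S_n\in\F_q^{\lambda_nr\times r}$, such that $x\mapsto(S_n\pi_nx)_n$ is injective on $\U^r$.
\end{enumerate}
\end{lemma}

Part (a) is an entropy form of the discrete Brascamp--Lieb inequality \cite{CDKSY}. Part (b) is a finite-field form of the link between Brascamp--Lieb data and noncommutative rank \cite{GGOW}. We prove both by the critical-subspace induction of \cite{BCCT,CDKSY}.

\begin{proof}
Use induction on $\dim\U$; the case $\U=0$ is trivial. Both conclusions are preserved by rational convex combinations of weight vectors and by rational increases of the weights. For (b), use block-diagonal matrices and append zero rows. The admissible vectors form a rational polyhedron in $\mathbb R^N_{\ge0}$, and each of its rational points dominates a rational convex combination of its vertices. So we may assume that $\lambda$ is a vertex.

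Suppose first that \eqref{eq:adm} is strict for all nonzero proper subspaces. At a vertex $N$ independent constraints are tight, so at least $N-1$ weights vanish. Let $\lambda_n$ be the remaining weight. Taking $\X=\ker\pi_n$ shows that $\pi_n$ is injective, and taking $\X=\U$ gives $\lambda_n\ge1$. Both conclusions follow.

Otherwise \eqref{eq:adm} is an equality for some $0\ne\X\ne\U$. Clearly $\lambda$ is admissible for the restrictions of the maps to $\X$. Subtracting the equality shows that it is also admissible for the induced maps $\U/\X\to\pi_n(\U)/\pi_n(\X)$. The induction hypothesis applies to both systems.

For (a), let $\bar Z=Z\bmod\X$ and $\bar Z_n=\pi_nZ\bmod\pi_n(\X)$. Given $\bar Z$, the variable $Z$ lies in a fixed translate of $\X^\ell$. Hence
\begin{align*}
H(Z)&=H(\bar Z)+H(Z\mid\bar Z)\\
&\le\sum_n\lambda_n\big(H(\bar Z_n)+H(\pi_nZ\mid\bar Z)\big).
\end{align*}
Each bracket is at most $H(\pi_nZ)$, because $\bar Z_n$ is a function of $\bar Z$ and also of $\pi_nZ$.

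For (b), take matrices $S_n^0$ for $\X$ and $S_n^1$ for $\U/\X$. After block-diagonal repetition they have a common $r$. Put $S_n=(1-z)S_n^0+zS_n^1$. The map on $\X^r$ has a minor of full column size that is nonzero at $z=0$. The map on $(\U/\X)^r$ has one that is nonzero at $z=1$. Choose $z$ in a finite extension $\F_{q^e}$ at which neither minor vanishes, and extend scalars to this field. A kernel vector of the full map is then zero modulo $\X$, so it lies in $\X^r$ and is zero. Finally, replace each entry of $S_n$ by its $e\times e$ multiplication matrix over $\F_q$. This gives (b) with $er$ in place of $r$.
\end{proof}

For a semistable code, apply (b) with $\pi_nx=x\G_n$ and all $\lambda_n=R_c$. We get integers $r$ and $s=R_cr$, and matrices $S_n\in\F_q^{s\times r}$, such that
\begin{equation}\label{eq:tile}
X\mapsto(S_nX\G_n)_{n\in[1:N]}\ \text{ is injective on }\F_q^{r\times K}.
\end{equation}
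Since $s\sum_nc_n=rK$, this map is also surjective, so each $S_n$ has rank $s$. Choose $\bar S_n\in\F_q^{(r-s)\times r}$ whose rows complete those of $S_n$ to a basis of $\F_q^r$.

For a scalar MDS code one can take $r=N$ and $s=K$, and let $S_n$ select the rows $n,\dots,n+K-1$ modulo $N$.

\subsection{Query generation}
Let $E=\F_q^M$. For the demand $v$, fix a basis $v,w_1,\dots,w_{M-1}$ of $E$, and let $E'$ be the span of the $w_i$. A \emph{$j$-form} is a matrix-valued $j$-linear map that vanishes when two arguments coincide. It is specified freely by its values on the increasing $j$-tuples of a basis. A $0$-form is a single matrix.

The queries consist of blocks $b\in[1:M]$. With $0^0=1$, set
\[
u_b=s^{M-b}(r-s)^{b-1},\qquad
\Lt=r\sum_{b=1}^M\binom{M-1}{b-1}u_b=r^M .
\]

\emph{1) Segment assignment:} The user privately draws a uniform invertible matrix $\Omega\in\F_q^{\Lt\times\Lt}$. Its rows are split in a fixed way into groups, with $\binom{M-1}{b-1}$ groups of $ru_b$ rows for each $b$. Let $a_b$ be the $(b-1)$-form on $E'$ whose values on the increasing tuples of the $w_i$ are these groups.

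\emph{2) Block $b$:} For database $n$, define a $(b-1)$-form $\omega_{n,b}$ on $E$, with values in $\F_q^{su_b\times\Lt}$, by
\begin{align}
\omega_{n,b}|_{E'}&=(I_{u_b}\otimes S_n)\,a_b,\label{eq:w1}\\
\omega_{n,b}(v,\cdot)|_{E'}&=(I_{u_{b-1}}\otimes\bar S_n)\,a_{b-1}\quad(b\ge2).\label{eq:w2}
\end{align}
The sizes agree because $su_b=(r-s)u_{b-1}$. Part \eqref{eq:w1} will carry new desired symbols. Part \eqref{eq:w2} reuses the interference of the previous block.

\emph{3) Query assembly:} The query $Q_n$ lists the values of all $\omega_{n,b}$ on the increasing tuples of the \emph{standard} basis of $E$.

\subsection{Answers and rate}
For a $(b-1)$-form $\omega$ whose values have $\Lt$ columns, define the $b$-form
\[
(W\wedge\omega)(x_1,\dots,x_b)=\sum_{i=1}^b(-1)^{i-1}\omega(x_{-i})\,W(x_i),
\]
where $x_{-i}$ omits the $i$-th argument. For every $b$, database $n$ returns the values of $(W\wedge\omega_{n,b})\G_n$ on the $\binom Mb$ increasing tuples of the standard basis. It can compute them from $Q_n$ and the stored matrices $W_m\G_n$. The number of downloaded symbols is
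\begin{align*}
\sum_nc_n\sum_{b=1}^M\binom Mb su_b
&=Kr\sum_{b=1}^M\binom Mb s^{M-b}(r-s)^{b-1}\\
&=Kr\sum_{j=0}^{M-1}s^jr^{M-1-j}=L\,\Phi_M(R_c).
\end{align*}
Longer messages are handled by independent repetitions.

\subsection{Correctness (decodability)}
By multilinearity, the user can evaluate each returned form on any arguments. On a tuple $x\in(E')^b$, block $b$ of database $n$ gives
\[
(I_{u_b}\otimes S_n)\,(W\wedge a_b)(x)\,\G_n .
\]
Apply \eqref{eq:tile} to each of the $u_b$ groups of $r$ rows. The $N$ answers then determine the form $W\wedge a_b$ on $E'$, for every $b$.

On a tuple $(v,x)$ with $x\in(E')^{b-1}$, the same block gives
\begin{multline*}
(I_{u_b}\otimes S_n)\,a_b(x)\,W(v)\,\G_n\\
-(I_{u_{b-1}}\otimes\bar S_n)\,(W\wedge a_{b-1})(x)\,\G_n .
\end{multline*}
The second term is absent for $b=1$ and already known for $b\ge2$. The user removes it and applies \eqref{eq:tile} again to obtain $a_b(x)W(v)$. As $b$ and the basis tuple $x$ vary, the matrices $a_b(x)$ supply all rows of $\Omega$. The user thus knows $\Omega W(v)$, and hence $W(v)$, for every value of the messages.

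\subsection{Privacy}
Stack the matrices in the query to write $Q_n=\Gamma_n(v)\Omega$. Here $\Gamma_n(v)$ is deterministic, and its size does not depend on $v$.

We claim that $\Gamma_n(v)$ has full row rank. First list the values of the forms in the basis $v,w_1,\dots,w_{M-1}$. By \eqref{eq:w1} and \eqref{eq:w2}, each group of $r$ rows of $\Omega$ is used once through $S_n$ and at most once through $\bar S_n$. The listed rows are therefore independent. Passing to the standard basis applies an invertible linear transformation to the values of each form, which proves the claim.

Consequently $Q_n$ is uniform over all full-row-rank matrices of its size, whatever $v$ is. This proves the achievability part of Theorem~\ref{th:main}. For a direct sum of semistable codes, run the scheme independently on each summand with a common $\Lt$. The download is $\Lt\sum_iK_i\Phi_M(R_i)$, as required in Theorem~\ref{th:outer}.

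\subsection{Colluding databases}
\begin{proof}[Proof of Theorem~\ref{th:coll}]
We combine the scheme with the star product of \cite{FGHK}. Let $P=K+T-1$, and let $\alpha_1,\dots,\alpha_N$ be the evaluation points. Group $\ell$ segments into one segment over $\F=\F_{q^\ell}$. Form the matrices $\Gamma_n(v)$ for the $(N,P)$ RS code over $\F$ on the same points, using $r=KN$ and $s=KP$. Put $\beta'=r^M$ and $\beta=P\beta'/K$. Let each message be a column $W_m(z)$ of $\beta$ polynomials of degree less than $K$ over $\F$, so that database $n$ stores $W_m(\alpha_n)$.

The user draws $\Omega(z)=\sum_{i<T}\Omega_iz^i$ with independent uniform $\Omega_i\in\F^{\beta'\times\beta}$, and sends $Q_n=\Gamma_n(v)\Omega(\alpha_n)$. Any $T$ of the matrices $\Omega(\alpha_n)$ are independent and uniform. So are the corresponding queries, since each $\Gamma_n(v)$ has full row rank. This proves privacy.

The answers are those of the previous scheme with $\Omega=I$, applied to the messages $\Omega(z)W_m(z)$. These have degree less than $P$, so they are encoded by the $(N,P)$ code. The user therefore recovers $\Omega(z)\sum_mv_mW_m(z)$ from $P\beta'\Phi_M(P/N)=K\beta\,\Phi_M(P/N)$ symbols of $\F$.

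It remains to invert $y(z)\mapsto\Omega(z)y(z)$, a map between two spaces of dimension $K\beta$. We show that its determinant is a nonzero polynomial in the entries of the $\Omega_i$. Specialize $\Omega(z)$ to be block diagonal with blocks of size $K\times P$. In a block, let entry $(j,j+i)$ be $h_{j,i}z^i$ for $0\le i<T$, with distinct indeterminates $h_{j,i}$, and let all other entries be zero.

Suppose that a block annihilates $y$, and let $y_{t,c}$ be the coefficient of $z^c$ in $y_t$. For each integer $e$, the coefficient of $z^{e-j}$ in row $j$ gives
\[
\sum_{t=j}^{j+T-1}h_{j,t-j}\,y_{t,e-t}=0,\qquad j\in[1:K].
\]
Since $\deg y_t<K$, the indices $t$ with $y_{t,e-t}\ne0$ lie in some interval $[c+1:c+K]$ with $0\le c<T$. On these columns the system has the diagonal $h_{1,c},\dots,h_{K,c}$, and each indeterminate occurs at most once. Its determinant is thus nonzero, and $y=0$.

By the Schwartz--Zippel lemma, decoding fails with probability at most $K\beta/q^\ell$. Here $\beta$ is fixed and $L=\ell K\beta$, so \eqref{eq:dec} holds as $\ell\to\infty$.
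\end{proof}

\section{Examples}
\subsection{A code without information sets}
Over any finite field, let four databases store a segment $(x_1,x_2,x_3)$ as
\[
(x_2,x_3),\quad(x_1,x_3),\quad(x_1,x_2),\quad(x_1-x_3,\,x_2-x_3).
\]
This is an MBR code with $k=d=2$ and $R_c=3/8$. No set of databases holds exactly three symbols.

The four storage maps have one-dimensional kernels, any three of which are independent. Hence two segments $x,x'$ are determined when three databases report their symbols of $x$, $x'$ and $x+x'$, respectively. Using each of the four triples on its own pair of segments gives \eqref{eq:tile} with $r=8$ and $s=3$.

For $M=2$ we have $u_1=3$, $u_2=5$ and $L=192$. Each database returns $36$ symbols in block~1 and $30$ in block~2. The rate is $192/264=8/11$, which is the capacity.

\subsection{Regenerating codes}
\begin{proof}[Proof of Corollary~\ref{cor:mbr}]
Let $\mathcal G_n$ be the column space of $\G_n$, viewed as a space of linear functionals on $\F_q^K$. Fix a subspace $\X$. For a space $\mathcal H$ of functionals, let $\varrho(\mathcal H)$ be the dimension of its restriction to $\X$. Thus $\varrho(\mathcal G_n)=\dim(\X\G_n)$.

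Fix $d+1$ databases. When $n$ is repaired from the other $d$, helper $m$ sends a space $\mathcal H_{m,n}\subseteq\mathcal G_m$ of dimension at most $\mu$. The sum of these $d$ spaces contains $\mathcal G_n$, which has dimension $d\mu$. The sum therefore equals $\mathcal G_n$, and $\mathcal H_{m,n}\subseteq\mathcal G_m\cap\mathcal G_n$.

Order the $d+1$ databases uniformly at random as $n_1,n_2,\dots$. The first $k$ determine a segment, so
\[
\dim\X\le\sum_{i=1}^k\Big[\varrho(\mathcal G_{n_i})-\varrho\Big(\sum_{j<i}\mathcal H_{n_j,n_i}\Big)\Big].
\]
Given $n_i$, its predecessors are a uniform set of $i-1$ of its $d$ helpers. When the helper spaces are added in random order, the expected increments of $\varrho$ do not increase, by submodularity. The subtracted term thus has conditional expectation at least $\frac{i-1}{d}\varrho(\mathcal G_{n_i})$. Averaging also over the choice of the $d+1$ databases gives
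\[
\dim\X\le\frac{f(\X)}N\sum_{i=1}^k\Big(1-\frac{i-1}d\Big)=R_cf(\X).\qedhere
\]
\end{proof}

\subsection{Disjoint colluding groups}
\begin{proof}[Proof of Corollary~\ref{cor:groups}]
The non-colluding capacity is an upper bound. For achievability, merge each group into one database. The merged code has rate $K/N$. In our scheme each column of an answer uses only the corresponding stored column, so each group member can compute its own part. It suffices to prove that the merged code is semistable. We use the folded Wronskian, as in \cite{GK}.

Let $\X$ be a space of polynomials of degree less than $K$, of dimension $x$. The cases $x=0$ and $x=K$ are immediate, so assume $0<x<K$. Put $j=\min\{x,t\}$, and choose $g_1,\dots,g_j\in\X$ with distinct degrees $e_1,\dots,e_j$. Let
\[
\Delta(z)=\det\big[g_a(\gamma^{i-1}z)\big]_{a,i\in[1:j]} .
\]
The coefficient of $z^{e_1+\dots+e_j}$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $\gamma^{e_a}$. So $\Delta\ne0$ and $\deg\Delta\le j(K-1)$.

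At the first evaluation point of a group, the matrix consists of evaluations of elements of $\X$ in that group. If its rank there is $j-c$, then $\Delta$ has a zero of order at least $c$. Summing over the groups, the merged code satisfies
\[
f(\X)\ge jJ-j(K-1)\ge jJ\,\frac{K-1}K\ge\frac{Jtx}{K}=\frac NK\,x .
\]
Here we used $J\ge K(K-1)$ and $\max\{x,t\}\le K-1$.
\end{proof}

\section{Outer Bound for Arbitrary Linear Codes}
\begin{proof}[Proof of Theorem~\ref{th:outer}]
An invertible linear change of the messages preserves their distribution and the information held by each database. Since $\mathcal V$ spans $\F_q^M$, we may thus assume that it contains the unit vectors.

Let $Z_i$ be the list of all segments of all messages modulo $\X_i$. Then $Z_0$ is the whole data, $Z_p$ is constant, and $Z_i$ is a function of $Z_{i-1}$. For $j\in[0:M]$ and $i\in[0:p]$, define
\[
h(j,i)=\sum_nH(A_n\mid Q,W_{j+1:M},Z_i).
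\]
In the $n$-th term $Q$ can be replaced by $Q_n$, because the queries are independent of the messages and $A_n$ depends on $Q$ only through $Q_n$. By privacy, $h(j,i)$ therefore does not depend on the demand. Also $h(0,i)=h(j,0)=0$ and $\sum_nH(A_n)\ge h(M,p)$.

Fix $j\ge1$, let the demand be $W_j$, and write $B_l=(Q,W_{j:M},Z_l)$. Given $(Q,W_{j+1:M},Z_i)$, the message $W_j$ has entropy $\Lt\dim\X_i$. By \eqref{eq:dec},
\begin{align}
h(j,i)&\ge H(A\mid Q,W_{j+1:M},Z_i)\notag\\
&\ge\Lt\dim\X_i+H(A\mid B_i)-o(L)\notag\\
&=\Lt\dim\X_i+\sum_{l=1}^iI(A;Z_{l-1}\mid B_l)-o(L).\label{eq:step}
\end{align}
The last line telescopes, using $H(A\mid B_0)=0$.

We bound the $l$-th term. Given $B_l$, the unknown part of $Z_{l-1}$ is uniform on a translate of $(\X_l/\X_{l-1})^{(j-1)\Lt}$. Let $Y_n$ list the rows of $W_1\G_n,\dots,W_{j-1}\G_n$ modulo $\X_{l-1}\G_n$. By \eqref{eq:layer}, the constant weights $R_l$ are admissible for the maps $\X_l/\X_{l-1}\to\X_l\G_n/\X_{l-1}\G_n$. Lemma~\ref{lem:bl}(a), applied for each value of $(A,B_l)$, gives
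\[
H(Z_{l-1}\mid A,B_l)\le R_l\sum_nH(Y_n\mid A,B_l).
\]
Without the conditioning on $A$ the two sides are equal, by uniformity and the equality case of \eqref{eq:layer}. Subtracting yields
\begin{align*}
I(A;Z_{l-1}\mid B_l)&\ge R_l\sum_nI(A;Y_n\mid B_l)\\
&\ge R_l\sum_nI(A_n;Y_n\mid B_l).
\end{align*}
Given $(B_l,Z_{l-1})$, the unknown rows stored at database $n$ are independent and uniform on the cosets listed in $Y_n$. So $A_n$ and $Z_{l-1}$ are independent given $(B_l,Y_n)$. As $Y_n$ is a function of $Z_{l-1}$, the last sum equals
\[
\sum_nI(A_n;Z_{l-1}\mid B_l)=h(j-1,l)-h(j-1,l-1).
\]
Insert this into \eqref{eq:step} and sum by parts:
\begin{multline}\label{eq:rec}
h(j,i)\ge\Lt\dim\X_i+R_i\,h(j-1,i)\\
+\sum_{l=1}^{i-1}(R_l-R_{l+1})\,h(j-1,l)-o(L).
\end{multline}
All coefficients of $h$ on the right are nonnegative. With $\Phi_0=0$ we have $\Phi_j(x)=1+x\Phi_{j-1}(x)$. Hence the numbers $\Lt\sum_{l\le i}K_l\Phi_j(R_l)$ satisfy \eqref{eq:rec} with equality and with no error term. Induction on $j$ gives
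\[
h(j,i)\ge\Lt\sum_{l\le i}K_l\Phi_j(R_l)-o(L),
\]
and the case $(j,i)=(M,p)$ is \eqref{eq:outer}.

For a direct sum of semistable codes, order the summands by nonincreasing rate. Their partial sums form a layering, and Section~\ref{sec:ach} attains the resulting bound.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{th:main}]
Use the greedy layering of Section~\ref{sec:semi}. For a semistable code it has $p=1$ and $R_1=R_c$, so \eqref{eq:outer} gives $1/C\ge\Phi_M(R_c)$.

For any other code, $p\ge2$ and the $R_i$ are distinct. Summing the equality cases of \eqref{eq:layer} gives
\[
\sum_i\frac{K_i}{K}\cdot\frac1{R_i}=\frac{f(\F_q^K)}K=\frac1{R_c}.
\]
For $M\ge2$ the function $\sigma\mapsto\Phi_M(1/\sigma)$ is strictly convex on $\sigma>0$. Jensen's inequality and \eqref{eq:outer} now give $1/C>\Phi_M(R_c)$.
\end{proof}

\end{document}
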